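# The Memory of a Servant of Many Masters: How many bits does priority-shifting take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Critch and Russell showed that a Pareto-optimal agent serving principals with different priors reweights them according to how well each has predicted its observations. Their agent remembers its entire history. We ask how far this assumption can be relaxed when each of $k$ principals models the task as a finite, fully observed Markov decision process with horizon $n$, nonnegative rewards, and total reward at most $1$. In this setting, principals who share a prior need no memory at all.

We prove that, in the worst case, keeping every principal within $\varepsilon$ of her value under a given Pareto-optimal policy takes
$$(1+o(1))\,\frac{k-1}{2}\,\log_2\frac n\varepsilon$$
bits of memory as $\varepsilon\to0$, uniformly over $k\ge2$ and $n\ge4$. When $k\varepsilon\ln(1/\varepsilon)$ is below an absolute constant, our upper and lower bounds differ by only $O(1)$ bits per principal. The lower bound holds for randomized agents with a free clock and unlimited computation.

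## 1 Introduction

When several parties hand their decisions to one machine, their disagreements become part of its job. *How much must the machine remember on account of those disagreements?*

Critch and Russell [2017] showed that a Pareto-optimal agent gives each principal a priority proportional to her initial weight times the likelihood she assigned to the observations so far. The agent is, in effect, keeping the accounts of a running bet. Their theorem assumes full memory, so it does not say how precise the accounts must be, or whether a different policy could do almost as well with much less.

To isolate the cost of disagreement, we suppose that every principal considers the environment fully observed and Markovian. The agent can then serve any one of them by looking only at the current state and the time. The same holds for a group with a common prior.

With different priors, there are $k-1$ relative priorities to record. If the record had to be compressed only once, about $\frac12\log_2(1/\varepsilon)$ bits for each would suffice. An agent with bounded memory must compress it at every step. Allowing a loss of $\varepsilon/n$ per step leads to $\frac12\log_2(n/\varepsilon)$ bits for each relative priority.

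That accounting might seem wasteful. Rounding errors could cancel, priorities could be encoded jointly, and only one unit of reward per principal is at stake over all $n$ steps. Our main result (Theorem 1) shows that, in the worst case and as $\varepsilon\to0$, no policy improves on its leading term. The three parameters may vary together, and $k$ may be much larger than $n$.

The main work is the lower bound. The agent's forecast of its own final action takes few values, whereas the ideal priorities are spread continuously. We exploit this difference to couple the forecast to a copy of the ideal priorities, so that the two are drawn together in each round. The squared distance between them cannot become negative, so the agent's errors must pay for the accumulated drift.

### 1.1 Related work

**Social choice with differing beliefs.** Harsanyi [1955] obtained fixed weights under a common prior. Shifting weights in sequential problems are due to Critch [2017] and Critch and Russell [2017], and were developed by Desai, Critch and Russell [2018]. Pitis [2023] showed that aggregating different time preferences also leads to non-Markovian objectives. We quantify the memory required by different beliefs.

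**Finite-memory planning.** Brice et al. [2026] and Bovy et al. [2026] study the computational complexity of planning for several candidate environments. Kutay, Eryilmaz and Shroff [2026] use Fano's inequality to bound the performance of finite-state controllers in partially observed problems. The horizon dependence proved here cannot be obtained by restricting memory at a single time (see §3.3).

**Streaming lower bounds.** These are the closest results. Braverman, Garg and Woodruff [2020] proved that finding the majority of $n$ random bits needs $\Omega(\log n)$ bits of memory, and that $d$ such tasks need $\Omega(d\log n)$. Braverman, Garg and Zamir [2021] treat larger biases, and Braverman et al. [2024] treat multiple passes. These bounds concern fixed accuracy and determine the number of bits up to a constant factor.

Wang [2024] obtains a tight state count for deterministic approximate counting on worst-case inputs. Wu, Wang and Deng [2026] bound the Fisher information that a finite-state summary of Gaussian vectors can accumulate. We know of no earlier lower bound that gives the joint dependence on $k$, $n$ and $\varepsilon$ in Theorem 1.

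**Sources of the methods.** Our upper bound combines known ideas. It uses recursion on vectors of continuation values [Smallwood and Sondik, 1973; Abreu, Pearce and Stacchetti, 1990] and the polytope approximation theorem of Naszódi, Nazarov and Ryabogin [2020]. In the lower bound, the device of steering an input by comparison with a conditional median comes from feedback coding [Horstein, 1963].

## 2 Notation

Principals are numbered $0,\dots,d$, where $d=k-1$. For vectors, $|x|$ is the Euclidean norm, $\|x\|_1$ is the $\ell_1$ norm, and $x\circ y$ is the coordinatewise product. We say that $x$ *dominates* $y$ if $x\ge y$ in every coordinate. The standard basis vectors are $e_i$, and $\|B\|_F$ is the Frobenius norm of a matrix $B$.

All constants, including those in $O(\cdot)$, are absolute.

## 3 Formalism

### 3.1 Serving multiple principals with finite memory

A *problem* has a horizon $n$ and finite sets of states and actions. At time $t$ the agent observes the state $s_t$ and chooses an action $a_t$. Principal $j$ has:

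- her own initial distribution and transition probabilities $P^j_t(s'\mid s,a)$;
- her own rewards $R^j_t(s,a)\ge0$, which sum to at most $1$ along every trajectory.

We write $V^j(\pi)$ for her expected total reward under policy $\pi$, computed in her own model. A policy is *Pareto-optimal* if no full-memory policy raises some $V^j$ without lowering another.

**Definition 1 (Finite-memory policies).** A deterministic *$M$-state policy* keeps a memory $m_t\in\{1,\dots,M\}$ and follows arbitrary time-dependent rules
$$m_1=f_1(s_1),\qquad a_t=g_t(s_t,m_t),\qquad m_{t+1}=f_{t+1}(m_t,s_t,s_{t+1}).$$
A general $M$-state policy is a lottery over deterministic ones, drawn at time $0$.

This covers policies that toss fresh coins at every step. The outcome of the lottery is not charged to memory. By Carathéodory's theorem, charging for it would add at most $\log_2(k+1)$ bits.

**Definition 2 (Memory requirement).** A policy $\pi$ *$\varepsilon$-matches* $\pi^*$ if $V^j(\pi)\ge V^j(\pi^*)-\varepsilon$ for every $j$. Let $M(k,n,\varepsilon)$ be the least $M$ such that, in every problem with $k$ principals and horizon $n$, every Pareto-optimal policy is $\varepsilon$-matched by an $M$-state policy.

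### 3.2 Example: betting against the house

Principal $0$, the house, believes that $d$ gauges display pure noise. Each principal $j\ge1$ believes that gauge $j$ tends to read high. The agent watches the gauges and then decides how much the house pays each of the others.

Fix $n\ge4$ and $0<\varepsilon<1$, and put
$$T=\lfloor n/2\rfloor-1\ge\frac n5,\qquad \tau=\frac1{32\ln(8/\varepsilon)}<\frac1{64},\qquad \beta=\sqrt{\tau/T}.$$

**Beliefs.** There is an initial reading $Z\in\mathbb R^d$, followed by readings $X_1,\dots,X_T\in\mathbb R^d$. Under the house's belief $Q$, all coordinates are independent, with $Z_j$ uniform on $[\frac12,\frac32]$ and $X_{t,j}$ uniform on $[-1,1]$. Define $L_t\in\mathbb R^d$ by
$$L_{t,j}=Z_j\prod_{u=1}^t(1+\beta X_{u,j}).$$
Principal $j$'s belief has density $L_{T,j}$ with respect to $Q$. Thus every principal considers the readings independent. The vector $L_t$ lists the likelihood ratios by which priorities shift relative to the house. Unless stated otherwise, $\mathbb E$ denotes expectation under $Q$.

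**States.** The successive states are
$$Z,\ \ast,\ X_1,\ \ast,\ \dots,\ X_T,\ \ast,$$
where $\ast$ is a blank state and readings are rounded to a finite grid. If $n$ is odd, append an idle step. Actions do not affect transitions.

**Rewards.** At time $2T+2$, the agent chooses $A$ from a finite grid in $[0,2]^d$. Principal $j\ge1$ receives $A_j/2$, and the house receives $1-|A|^2/(4d)$. There are no other rewards.

Give the house weight $\frac12$ and every other principal weight $\frac1{2d}$. Since $V^j=\mathbb E[L_{T,j}A_j]/2$ for $j\ge1$, completing the square gives
$$\frac12V^0+\frac1{2d}\sum_{j=1}^dV^j=\frac12+\frac{\mathbb E|L_T|^2-\mathbb E|A-L_T|^2}{8d}.\tag{1}$$
Let $\pi^*$ be a full-memory policy maximizing (1). It is Pareto-optimal because all the weights are positive.

Lemma 2 in the appendix shows that $\mathbb E(L_{T,j}-2)_+^2\le\varepsilon/2$. As the grids are refined, a full-memory agent can approximate each $\min(L_{T,j},2)$ uniformly. We therefore fix grids fine enough that $\mathbb E|A-L_T|^2\le\varepsilon d$ under $\pi^*$. By (1), every policy that $\varepsilon$-matches $\pi^*$ satisfies
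$$\mathbb E|A-L_T|^2\le 9\varepsilon d.\tag{2}$$

**Proposition 1 (Lower bound).** *There are absolute constants $0<\varepsilon_0\le c<1/8$ with the following property. Let $k\ge2$, $n\ge4$ and $0<\varepsilon\le\varepsilon_0$, and put*
$$r=d-\lfloor3500\,\varepsilon d/\tau\rfloor.$$
*Then $r\ge d/2$, and every $M$-state policy that $\varepsilon$-matches $\pi^*$ has*
$$M\ge(cn/\varepsilon)^{r/2}.$$

*Proof.* See the appendix. ∎

### 3.3 Saving memory geometrically

We use the following published result.

**Theorem (Naszódi, Nazarov and Ryabogin, 2020).** *If $K\subset\mathbb R^m$ is a convex body with center of mass at the origin and $0<\eta<\frac12$, there is a polytope $P$ with at most $e^{O(m)}\eta^{-(m-1)/2}$ vertices such that $(1-\eta)K\subseteq P\subseteq K$.*

**Lemma 1 (Thinning Lemma).** *Let $k\ge2$ and $0<\eta<\frac12$. Every nonempty finite $F\subset\mathbb R_{\ge0}^k$ has a subset $F'$ of size at most $(C_0/\eta)^{(k-1)/2}$ such that, for each $x\in\operatorname{conv}F$, some point of $\operatorname{conv}F'$ dominates $(1-\eta)x$. Here $C_0$ is an absolute constant.*

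*Proof.* Discard coordinates that vanish throughout $F$. If none remain, the claim is trivial. Otherwise, let $K$ consist of the vectors whose coordinatewise absolute value is dominated by a point of $\operatorname{conv}F$. This is a centrally symmetric convex body, so the cited theorem supplies a polytope $P$.

Each vertex of $P$ is dominated by a convex combination of at most $k+1$ points of $F$. Let $F'$ collect these points. Since $(1-\eta)x\in P$, the domination claim follows. The factor $(k+1)e^{O(k)}$ is at most $C_0^{(k-1)/2}$ for a suitable $C_0$. ∎

**Proposition 2 (Upper bound).** *Let $k\ge2$ and $0<\varepsilon<1$. For every problem and every full-memory policy $\pi^*$, there is an $M$-state policy $\pi$ with*
$$M\le(2C_0n/\varepsilon)^{(k-1-\lfloor k\varepsilon/2\rfloor)/2}$$
*and $V^j(\pi)\ge(1-\varepsilon)V^j(\pi^*)$ for every $j$.*

*Proof.* Put $\eta=\varepsilon/(2n)$. We construct sets $F_t(s)$ of *plans* by backward recursion.

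A candidate plan at $(t,s)$ consists of an action $a$ and, if $t<n$, one plan from $F_{t+1}(s')$ for each $s'$. If these continuation plans have value vectors $v(s')$, the candidate's value to principal $j$ is
$$R_t^j(s,a)+\sum_{s'}P_t^j(s'\mid s,a)\,v^j(s'),$$
with the sum omitted when $t=n$. Obtain $F_t(s)$ by applying Lemma 1 to the candidates' value vectors.

We claim that if a full-memory continuation from $(t,s)$ has value vector $x$, then some lottery over $F_t(s)$ dominates $(1-\eta)^{n-t+1}x$. By linearity we may assume that its first action is deterministic. For each $s'$, induction supplies a lottery over $F_{t+1}(s')$. Drawing from these independently gives a lottery over candidates. Since rewards are nonnegative, its value dominates $(1-\eta)^{n-t}x$. Thinning costs one more factor of $1-\eta$, which proves the claim.

At time $0$, draw a plan for each possible initial state. Thereafter, store only the index of the current plan within $F_t(s_t)$. This uses at most $(C_0/\eta)^{(k-1)/2}$ memory states. Each principal receives at least the fraction $(1-\eta)^n\ge1-\varepsilon/2$ of her value under $\pi^*$.

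Finally, run this construction only for a uniformly random committee of $k-\lfloor k\varepsilon/2\rfloor\ge2$ principals. Each principal belongs to it with probability at least $1-\varepsilon/2$, and receives a nonnegative value otherwise. Since $(1-\varepsilon/2)^2\ge1-\varepsilon$, the result follows. ∎

*N.B.: If memory were restricted at only one time, a single thinning would suffice, and the bound would not involve $n$. The horizon dependence in Proposition 1 comes from repeated compression.*

### 3.4 Characterizing the memory requirement

**Theorem 1 (Pareto-optimal memory theorem).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $k\ge2$, $n\ge4$ and $0<\varepsilon\le\varepsilon_0$,*
$$\left(\frac{cn}\varepsilon\right)^{\frac{k-1-\lfloor Ck\varepsilon\ln(1/\varepsilon)\rfloor}2}\le M(k,n,\varepsilon)\le\left(\frac{Cn}\varepsilon\right)^{\frac{k-1-\lfloor k\varepsilon/2\rfloor}2}.$$
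*In particular:*

1. *If $Ck\varepsilon\ln(1/\varepsilon)<1$, then*
$$\log_2M(k,n,\varepsilon)=\frac{k-1}2\log_2\frac n\varepsilon+O(k).$$
2. *As $\varepsilon\to0$, uniformly over $k\ge2$ and $n\ge4$,*
$$\log_2M(k,n,\varepsilon)=(1+o(1))\,\frac{k-1}2\log_2\frac n\varepsilon.$$

*Proof.* The upper bound follows from Proposition 2, since values are at most $1$. The lower bound follows from Proposition 1, since $cn/\varepsilon\ge1$ and $3500d/\tau\le Ck\ln(1/\varepsilon)$ for a suitable $C$.

Taking logarithms gives statement 1. It also shows that the relative error in statement 2 is $O\big(\varepsilon\ln(1/\varepsilon)+1/\ln(1/\varepsilon)\big)$. ∎

Very little disagreement is needed to create a large memory requirement. Call the principals *$\rho$-close* if, under every policy, any two of their trajectory distributions are within total variation distance $\rho$.

**Corollary 1 (Near a common prior).** *Let $k\ge2$, $n\ge4$ and $0<\varepsilon\le\varepsilon_0$. If the principals are $(\varepsilon/2)$-close, every policy is $\varepsilon$-matched by a one-state policy. In contrast, there is a problem with $(\varepsilon/\varepsilon_0)$-close principals in which $\varepsilon$-matching some Pareto-optimal policy requires at least $n^{(k-1)/4}$ states.*

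*Proof.* For the first claim, evaluate everyone's rewards in principal $0$'s model. This changes each value by at most $\varepsilon/2$. In that model, the achievable value vectors form a polytope. Each vertex uniquely maximizes a fixed linear combination of the values, so backward induction attains it with a one-state policy. Lotteries attain the rest of the polytope. Returning to the original models costs at most another $\varepsilon/2$.

For the second claim, let $\rho=\varepsilon/\varepsilon_0$. All principals agree that, with probability $\rho$, the problem of §3.2 for accuracy $\varepsilon_0$ is played. Otherwise the process stays in a state with no rewards. The principals are $\rho$-close, and all values are multiplied by $\rho$. Proposition 1 gives $M\ge(cn/\varepsilon_0)^{r/2}\ge n^{d/4}$. ∎

## 4 Conclusion

For principals with fully observed Markov models, the full-memory assumption can be replaced by $\frac12\log_2(n/\varepsilon)+O(1)$ bits per additional principal, at a cost of at most $\varepsilon$ to each. As $\varepsilon\to0$, the leading term cannot be improved in the worst case.

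### 4.1 Implications for contract design

A contract that settles bets over time needs a ledger. Proposition 2 shows that it is enough to record which of a list of promises is currently in force. Proposition 1 shows that the list may have to grow with the duration of the contract, even when there is only one payout and the total stake is fixed.

### 4.2 Implications for shareable AI systems

A shared system can need memory for a task in which none of its owners would need any. By Corollary 1, this can happen as soon as their disagreement reaches a sufficiently large constant multiple of their tolerance for loss.

### 4.3 Future work

One gap remains in Theorem 1. When $k$ is large, the upper bound saves the memory of about $k\varepsilon/2$ principals, while the lower bound permits savings for $O(k\varepsilon\ln(1/\varepsilon))$ of them. We have not determined which order is correct.

Our example also has a state set that is exponential in $k$ and depends on $n$ and $\varepsilon$. The corresponding trade-off for a fixed state set is not settled here.

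## 5 Appendix

This appendix proves Proposition 1, using the notation of §3.2. We treat the readings as continuous, since a policy that sees rounded readings is also a function of the unrounded ones.

### 5.1 The ideal priorities

**Lemma 2.** *For $0\le t\le T$ and $1\le j\le d$, the following hold under $Q$:*

- *(a) $\mathbb E L_{t,j}^2\le4/3$.*
- *(b) $L_t$ has a Lebesgue density bounded by $2^d$.*
- *(c) $Q(L_{t,j}<1/4)\le\varepsilon$.*
- *(d) $\mathbb E(L_{t,j}-2)_+^2\le\varepsilon/2$.*

*Proof.* Write $L_{t,j}=Z_jH$, where $H=\prod_{u\le t}(1+\beta X_{u,j})$, and put $S=\beta\sum_{u\le t}X_{u,j}$. Since $\beta\le\frac12$, we have $S-\tau\le\ln H\le S$. Hoeffding's lemma gives $\mathbb Ee^{pS}\le e^{p^2\tau/2}$ for every real $p$.

(a) We have $\mathbb EL_{t,j}^2=\frac{13}{12}(1+\beta^2/3)^t\le\frac43$.

(b) Given $H$, the density of $L_{t,j}$ is at most $1/H$. By symmetry of the readings, $\mathbb E[1/H]\le(1-\beta^2)^{-t}\le2$. The coordinates of $L_t$ are independent.

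(c) The event implies $H<\frac12$, and hence $S<-\frac12$. This has probability at most $e^{-1/(8\tau)}\le\varepsilon$.

(d) Take $p=1/(4\tau)\ge2$. Since $(x-2)_+^2\le4(x/2)^p$ for $x\ge0$,
$$\mathbb E(L_{t,j}-2)_+^2\le4(3/4)^pe^{p^2\tau/2}\le4e^{-1/(32\tau)}=\varepsilon/2.\qquad∎$$

### 5.2 The agent's forecasts

Put $\delta=9\varepsilon d$. If an $M$-state policy satisfies (2), then so does some deterministic policy in its lottery. Fix such a deterministic policy.

Let $\sigma_t$ be its memory at time $2t+2$, when the state is blank. Then $\sigma_0$ is a function of $Z$, each later $\sigma_t$ is a function of $(\sigma_{t-1},X_t)$, and $A$ is a function of $\sigma_T$.

Define the forecast
$$G_t=\mathbb E[A\mid Z,X_1,\dots,X_t].$$
Future readings are independent of the past, so $G_t$ is a function of $\sigma_t$ alone. Write $\Delta G_t=G_t-G_{t-1}$ and $\Delta L_t=\beta L_{t-1}\circ X_t$. The process $G_t-L_t$ is a martingale ending at $A-L_T$. Hence (2) gives
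$$\mathbb E|G_t-L_t|^2\le\delta\quad(0\le t\le T),\qquad\sum_{t=1}^T\mathbb E|\Delta G_t-\Delta L_t|^2\le\delta.\tag{3}$$

We will need an error term that depends only on $(\sigma_{t-1},X_t)$. Set
$$\xi_t=\Delta G_t-\beta G_{t-1}\circ X_t.$$
Since $\xi_t=(\Delta G_t-\Delta L_t)+\beta(L_{t-1}-G_{t-1})\circ X_t$, (3) yields
$$\sum_t\mathbb E|\xi_t|^2\le2\delta+2\tau\delta\le3\delta.\tag{4}$$

Next, reveal the coordinates of $X_t$ one at a time, and define vectors
$$D_{t,i}=\mathbb E[\Delta G_t\mid\sigma_{t-1},X_{t,\le i}]-\mathbb E[\Delta G_t\mid\sigma_{t-1},X_{t,<i}],$$
$$b_{t,i}=3\,\mathbb E[X_{t,i}D_{t,i}\mid\sigma_{t-1},X_{t,<i}].$$
Thus $\Delta G_t=\sum_iD_{t,i}$, and $b_{t,i}$ is the linear response of the forecast to gauge $i$.

Let $B_t$ be the matrix with rows $b_{t,1},\dots,b_{t,d}$. It is a function of $(\sigma_{t-1},X_t)$. Call a $d\times d$ matrix *responsive* if at least $r$ of its singular values are at least $\beta/8$.

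**Lemma 3 (Response Lemma).** $\displaystyle\frac1T\sum_{t=1}^TQ(B_t\text{ is responsive})\ge\frac12$.

*Proof.* Condition on all earlier rounds and reveal $X_t$ coordinate by coordinate. The martingale differences of $\Delta G_t-\Delta L_t$ are
$$D_{t,i}-\beta L_{t-1,i}X_{t,i}e_i.$$
Since $\mathbb EX_{t,i}^2=\frac13$, conditional Cauchy–Schwarz gives
$$\mathbb E|b_{t,i}-\beta L_{t-1,i}e_i|^2\le3\,\mathbb E|D_{t,i}-\beta L_{t-1,i}X_{t,i}e_i|^2.$$
Put $E_t=B_t-\beta\operatorname{diag}(L_{t-1})$. Orthogonality of martingale differences and (3) give $\sum_t\mathbb E\|E_t\|_F^2\le3\delta$.

Let $N_t$ count the singular values of $B_t$ below $\beta/8$, and let $J_t=\{i:L_{t-1,i}<\frac14\}$. Consider the span of the corresponding $N_t$ right singular vectors. Within it, the vectors vanishing on $J_t$ form a subspace of dimension at least $N_t-|J_t|$. On that subspace, $|E_tx|\ge(\beta/4-\beta/8)|x|$. Therefore
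$$N_t\le|J_t|+64\|E_t\|_F^2/\beta^2.$$
By Lemma 2(c),
$$\frac1T\sum_t\mathbb EN_t\le\varepsilon d+\frac{192\,\delta}\tau\le\frac{1729\,\varepsilon d}\tau.$$
If $B_t$ is not responsive, then $N_t>3500\,\varepsilon d/\tau$. Markov's inequality completes the proof. ∎

### 5.3 Coupling the forecasts to the priorities

The next construction preserves the distribution of each single round, though it need not preserve that of the whole run. This is enough, because $\xi_t$ and $B_t$ depend only on $(\sigma_{t-1},X_t)$.

**Lemma 4 (Coupling Lemma).** *Let $0<\alpha\le1$. For each $t=1,\dots,T$, there are a distribution $\mathbb P_t$ of triples $(\sigma,X,Y)$ and an $\mathbb R^d$-valued function $\mu_t(\sigma,X)$ with these properties:*

- *(a) The pair $(\sigma,X)$ has the $Q$-distribution of $(\sigma_{t-1},X_t)$, and $Y$ has the $Q$-distribution of $L_{t-1}$.*
- *(b) The joint density is at most $4^d$, relative to counting measure for $\sigma$, uniform probability measure for $X$, and Lebesgue measure for $Y$.*
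- *(c) With $B_t$ and $\mu_t$ evaluated at $(\sigma,X)$, and $\mathbb E_t$ denoting expectation under $\mathbb P_t$,*
$$\frac{2\alpha}3\sum_{t=1}^T\mathbb E_t\|B_tY-\mu_t\|_1\le20\delta+2d\alpha^2\tau.$$

*Proof.* We inductively couple the distribution of $\sigma_t$ with that of $L_t$. Let $\Phi_t$ be the mean squared distance, in this coupling, between the forecast $G_t(\sigma_t)$ and the copy of $L_t$. Start with the actual pair $(\sigma_0,Z)$, so that $\Phi_0\le\delta$ by (3).

**Constructing a round.** Let $(\sigma,Y)$ be the coupling at time $t-1$. Within this round, write $X_i$ for the $i$th coordinate of $X$, and drop the subscript $t$ from $b_{t,i}$ and $D_{t,i}$.

Generate the coordinates of $X$ in order. Having generated $X_{<i}$, let $\mu_{t,i}$ be the least conditional median of $b_i\cdot Y$ given $(\sigma,X_{<i})$, and put
$$\psi_i=\operatorname{sign}(b_i\cdot Y-\mu_{t,i}).$$
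Given $(\sigma,Y,X_{<i})$, draw $X_i$ from the density $\frac12(1+\alpha\psi_ix)$ on $[-1,1]$.

The density of $(\sigma,Y)$ is at most $2^d$ by Lemma 2(b). Each new coordinate multiplies it by at most $2$, relative to uniform probability measure. This proves (b).

In particular, $Y$ has a conditional density given $(\sigma,X_{<i})$. Ties at the median therefore have probability zero, unless $b_i=0$, in which case $\psi_i=0$. In either case,
$$\mathbb E_t[\psi_i\mid\sigma,X_{<i}]=0.\tag{5}$$
It follows that $X_i$ is uniform given $(\sigma,X_{<i})$. This proves (a).

Now define
$$X_i'=X_i+\tfrac12\alpha\psi_i(X_i^2-1).$$
This equals $2F(X_i)-1$, where $F$ is the conditional distribution function of $X_i$ given $(\sigma,Y,X_{<i})$. So $X_i'$ is uniform given those variables. Consequently $X'$ is uniform on $[-1,1]^d$ and independent of $(\sigma,Y)$. Also, $|X_i-X_i'|\le\alpha/2$.

Update the memory using $X$, and update $Y$ by adding $\Delta Y=\beta Y\circ X'$. The updated variables have the distributions of $\sigma_t$ and $L_t$, respectively. They form the coupling at time $t$.

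**The change in distance.** Write $G=G_{t-1}(\sigma)$ and $\Delta G=\Delta G_t(\sigma,X)$. Then
$$\Phi_t-\Phi_{t-1}=2\,\mathbb E_t[(G-Y)\cdot(\Delta G-\Delta Y)]+\mathbb E_t|\Delta G-\Delta Y|^2.\tag{6}$$
Independence of $X'$ gives $\mathbb E_t[(G-Y)\cdot\Delta Y]=0$. Property (a) gives $\mathbb E_t[G\cdot\Delta G]=0$.

For the remaining cross term, $D_i$ has mean zero when $X_i$ is uniform. The definition of $b_i$ therefore gives
$$\mathbb E_t[D_i\mid\sigma,Y,X_{<i}]=\frac\alpha3\psi_ib_i.$$
Using (5) to subtract the medians,
$$\mathbb E_t[Y\cdot\Delta G]=\frac\alpha3\sum_i\mathbb E_t[\psi_i(b_i\cdot Y-\mu_{t,i})]=\frac\alpha3\,\mathbb E_t\|B_tY-\mu_t\|_1.$$

For the last term of (6), write
$$\Delta G-\Delta Y=\xi_t+\beta(G-Y)\circ X+\beta Y\circ(X-X').$$
By (a) and Lemma 2(a),
$$\mathbb E_t|\Delta G-\Delta Y|^2\le3\,\mathbb E|\xi_t|^2+3\beta^2\Phi_{t-1}+d\alpha^2\beta^2.$$
Substitution in (6) yields
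$$\Phi_t+\frac{2\alpha}3\mathbb E_t\|B_tY-\mu_t\|_1\le(1+3\beta^2)\Phi_{t-1}+3\,\mathbb E|\xi_t|^2+d\alpha^2\beta^2.$$

**Summing over rounds.** Iterate this inequality. All the resulting powers of $1+3\beta^2$ lie between $1$ and $e^{3\tau}\le2$. Since $\Phi_T\ge0$, (4) gives
$$\frac{2\alpha}3\sum_t\mathbb E_t\|B_tY-\mu_t\|_1\le2(\delta+9\delta+d\alpha^2\tau),$$
which is (c). ∎

### 5.4 Counting memory states

The Coupling Lemma forces $B_tY$ to lie close to $\mu_t$ much of the time. A responsive matrix allows this only on a small set of $Y$.

**Lemma 5 (Volume Lemma).** *Suppose $1\le r\le d$. If $B$ is responsive, $\mu\in\mathbb R^d$ and $h>0$, then*
$$\operatorname{vol}\{y:\ |y|\le4\sqrt d,\ \|By-\mu\|_1\le\beta hd\}\le(64e^{2\pi})^dh^r.$$

*Proof.* An $\ell_1$ ball of radius $\beta hd$ is covered by $2^d\binom{2d}d\le8^d$ cubes of side $\beta h$. Indeed, in each orthant we need only the grid cubes whose nonnegative integer indices sum to at most $d$.

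Let $\Pi$ project orthogonally onto the span of the top $r$ right singular vectors of $B$. If $By$ and $By'$ lie in the same cube, then $|\Pi(y-y')|\le8h\sqrt d$. The part of our set associated with one cube thus lies in a product of two balls. One has dimension $r$ and radius $8h\sqrt d$. The other has dimension $d-r$ and radius $4\sqrt d$.

In any dimension, a ball of radius $\sqrt d$ has volume at most $e^{\pi d}$, because $\int e^{-\pi|x|^2}dx=1$. The total volume is therefore at most
$$8^de^{2\pi d}(8h)^r4^{d-r}\le(64e^{2\pi})^dh^r.\qquad∎$$

**Proof of Proposition 1.** Take $\varepsilon_0$ small enough that $3500\,\varepsilon/\tau\le\frac12$ whenever $\varepsilon\le\varepsilon_0$. Then $r\ge d/2$, and in particular $r\ge1$. Set
$$\alpha=\sqrt{\varepsilon/\tau}\le1,\qquad h=1100\sqrt{\varepsilon/T},\qquad C_1=256e^{2\pi}.$$
Suppose, for a contradiction, that $MC_1^dh^r\le\frac16$.

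Apply Lemma 5 for each fixed $(\sigma,X)$ and integrate using Lemma 4(b). Since $\sigma$ takes at most $M$ values,
$$\mathbb P_t\big(B_t\text{ is responsive},\ |Y|\le4\sqrt d,\ \|B_tY-\mu_t\|_1\le\beta hd\big)\le MC_1^dh^r\le\tfrac16.$$
Lemma 2(a) and Markov's inequality give $\mathbb P_t(|Y|>4\sqrt d)\le\frac1{12}$. By Lemmas 3 and 4(a),
$$\frac1T\sum_t\mathbb P_t\big(\|B_tY-\mu_t\|_1>\beta hd\big)\ge\frac12-\frac16-\frac1{12}=\frac14.$$

Since $\alpha\beta T=\sqrt{\varepsilon T}$, the left side of Lemma 4(c) is at least
$$\frac{2\alpha}3\cdot\frac{T\beta hd}4=\frac{1100}6\,\varepsilon d>182\,\varepsilon d.$$
Its right side equals $180\,\varepsilon d+2\,\varepsilon d=182\,\varepsilon d$. This is a contradiction.

Hence
$$M>\frac16\,C_1^{-d}\left(\frac T{1100^2\,\varepsilon}\right)^{r/2}.$$
Using $d\le2r$, $r\ge1$ and $T\ge n/5$, we obtain $M\ge(cn/\varepsilon)^{r/2}$ with $c=(180\cdot1100^2\,C_1^4)^{-1}$. Finally, decrease $\varepsilon_0$ if necessary so that $\varepsilon_0\le c$. ∎
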